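# The inverse arborescence problem is NP-hard for every non-linear concave penalty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inverse combinatorial optimization, Arborescence, Hamming distance, Concave penalty, Hardness of approximation

**Abstract.** In 2021, Frank and Hajdu gave a greedy algorithm and a min–max formula for the smallest $\ell_1$-change of a cost-function that turns a given spanning arborescence into a cheapest one. We ask how far this extends when changing the cost of an edge by $\delta$ is charged $\varphi(\delta)$, for a fixed concave $\varphi\ge 0$ with $\varphi(0)=0$. We prove that the problem is NP-hard for every such $\varphi$ that is not linear, already for 0–1 input costs and without weights or bounds on the changes. If, in addition, $\varphi(\delta)=O(\delta^p)$ for some $p<1$, then there is no polynomial constant-factor approximation, assuming the Unique Games Conjecture and P ≠ NP. For the Hamming distance, we give an approximation-preserving reduction from the directed feedback vertex set problem. Finally, when the changes are integers and may be bounded edge by edge, the problem is NP-hard for every non-decreasing $\varphi$ that is not discrete convex.

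## 1. Introduction

Let $D=(V,A)$ be a digraph with a root-node $r_0$. An **arborescence** will always mean a spanning tree of $D$ directed away from $r_0$. An instance of the **inverse arborescence problem** consists of $D$, an arborescence $F_0$ and a cost-function $w_0:A\to\mathbf Z_+$. A cost-function $w:A\to\mathbf R$ is **feasible** if no arborescence is $w$-cheaper than $F_0$. We look for a feasible $w$ of minimum **deviation**

$$\Phi(w):=\sum\big[\varphi(|w(a)-w_0(a)|):a\in A\big],$$

where the **penalty** $\varphi$ is a fixed function, the same for all edges.

The choice $\varphi(\delta)=\delta$ gives the $\ell_1$-norm. This case was solved in strongly polynomial time by Hu and Liu [8] in 1998. Frank and Hajdu [4] found a greedy algorithm and a min–max formula for it, and Frank and Horváth [5] recently simplified the formula. Weights and bounds on the changes can be handled by the circulation method of Cai and Li [3]. Frank and Murota [6] obtained a min–max formula for separable discrete convex deviations, with bounds allowed.

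Convex penalties do not express a preference for changing few edges. The usual choices for that purpose are concave: the **Hamming distance** ($\varphi(\delta)=1$ for all $\delta>0$), the powers $\delta^p$ with $0<p<1$, or a linear charge plus a set-up fee. There is some reason to hope that the results of [4] extend to them. It still suffices to lower costs on $F_0$ (Proposition 2.2), and for undirected spanning trees the Hamming version is polynomially solvable, as shown by He, Zhang and Yao [7].

Our main result is that no such extension exists. The problem is NP-hard for every non-linear concave penalty, however close to linear it is, even if $w_0$ is 0–1-valued (Theorem 4.3). Hence the $\ell_1$-norm is the only concave case with a polynomial algorithm, unless P = NP.

For concave penalties of order $O(\delta^p)$ with $p<1$, we rule out every constant approximation factor under the Unique Games Conjecture (Theorem 5.3). For bounded concave penalties, we prove without any assumption that a constant-factor approximation would yield one for the directed feedback vertex set problem (Theorem 5.4). We also show that, in the integer problem with bounds, every non-decreasing penalty that is not discrete convex leads to NP-hardness (Theorem 4.5). Thus the convexity assumption in [6] is needed already for arborescences.

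The closest hardness results we know concern flows and paths. Jiang, Liu, Wu and Yao [9] showed that the inverse minimum cost flow problem is APX-hard under a weighted Hamming distance. Destroying all short $st$-paths by few deletions is NP-hard (see Baier et al. [1]), and Lee [10] excluded constant factors for this problem under the Unique Games Conjecture. Our intermediate problem in Section 3 is a relative of this length-bounded cut problem, and Theorem 5.3 rests on a theorem of Svensson [12].

The obstacle specific to our setting is that no edge of $F_0$ can be protected by a weight or a bound. In the obvious encoding of a path problem, lowering one edge of $F_0$ repairs all short paths at once. We replace this edge by a long path of unit-cost edges, arranged so that lowering any one of them gains at most one unit. The $\ell_1$-norm is indifferent to this replacement, but no other concave penalty is.

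### 1.1. Terminology and notation

We write $\delta^+:=\max\{\delta,0\}$ and $\tilde x(Z):=\sum[x(z):z\in Z]$. The number of edges of $L$ entering a node-set $Z$ is $\varrho_L(Z)$. The edge of $F_0$ entering node $v$ is $f_v$.

A **concave penalty** is a concave function $\varphi:\mathbf R_+\to\mathbf R_+$ with $\varphi(0)=0$, normalized so that $\varphi(1)=1$. A jump at $0$ is allowed. Except in Section 4.3, $\varphi$ is a concave penalty. It is non-decreasing and subadditive, the ratio $\varphi(\delta)/\delta$ is non-increasing, and

$$\varphi(\delta)\ge\min\{\delta,1\}.\tag{1.1}$$

A concave function that meets one of its chords at an inner point coincides with that chord. Hence, if $\varphi$ is not linear, then $\varphi(R)<R$ for some integer $R\ge2$, and for every such $R$,

$$\varphi(\delta)>\delta\,\varphi(R)/R\qquad(0<\delta<R).\tag{1.2}$$

Our results for concave penalties hold whether or not $w$ is required to be integer-valued. To cover both versions, we define a **$\gamma$-approximation** as a polynomial algorithm that returns a feasible rational $w$ with $\Phi(w)\le\gamma\Phi(w')$ for every feasible integer-valued $w'$.

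## 2. The linear case and what carries over

### 2.1. Known min–max formula

**Theorem 2.1** (Frank and Hajdu [4]). *The minimum $\ell_1$-distance $\mu^*$ of a feasible cost-function from $w_0$ equals*

$$\max\{\tilde w_0(F_0)-\tilde w_0(L): L\subseteq A,\ \varrho_L(Z)\ge1\text{ whenever }Z\subseteq V-r_0,\ \varrho_{F_0}(Z)=1\}.$$

*An integer-valued minimizer $w^*$ with $0\le w^*\le w_0$, agreeing with $w_0$ outside $F_0$, can be computed in $O(|A||V|)$ time.* ■

### 2.2. Concave penalties

For $x:V-r_0\to\mathbf R_+$, let $w^x$ arise from $w_0$ by lowering the cost of each edge $f_v$ by $x(v)$. For the $\ell_1$-norm, the next fact goes back to [8]; see also [2,4].

**Proposition 2.2.** *From a feasible $w$ one can compute in polynomial time an $x\ge0$ such that $w^x$ is feasible and $\Phi(w^x)\le\Phi(w)$.*

**Proof.** Let

$$x(v):=(w_0(f_v)-w(f_v))^+ +\max_e\,(w(e)-w_0(e))^+,$$

where $e$ runs over the edges other than $f_v$ that enter $v$, and the empty maximum is $0$. Then $w^x(e)-w^x(f_v)\ge w(e)-w(f_v)$ for each such $e$. The cost of an arborescence minus that of $F_0$ is a sum of such differences, so $w^x$ is feasible. The bound on $\Phi(w^x)$ follows from monotonicity and subadditivity. ■

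**Proposition 2.3.** *If $\sigma:=\lim_{\delta\to\infty}\varphi(\delta)/\delta$ is positive, then the algorithm of Theorem 2.1 is a $(1/\sigma)$-approximation.*

**Proof.** Since $\varphi(\delta)\le\delta$ for integers $\delta\ge 0$, we have $\Phi(w^*)\le\mu^*$. Since $\varphi(\delta)\ge\sigma\delta$ for all $\delta$, every feasible $w$ has $\Phi(w)\ge\sigma\mu^*$. ■

## 3. Encoding delays in a network

A **network** $N=(H,s,t,\ell,U,B)$ consists of a digraph $H$, distinct nodes $s,t$ with $t$ reachable from $s$, non-negative integer edge-lengths $\ell$, a set $U\subseteq V(H)-\{s,t\}$, and an integer $B\ge1$. The numbers are written in unary. A **delay** is a function $x:U\to\mathbf R_+$. Let $d(x)$ be the minimum length of an $st$-dipath when passing through $v\in U$ adds $x(v)$ to the length. The **value** of $x$ is

$$\operatorname{val}(x):=\sum[\varphi(x(v)):v\in U]+(B-d(x))^+.\tag{3.1}$$

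Thus delays are charged by $\varphi$, while a shortfall of the distance below $B$ is charged linearly.

We turn $N$ into an instance $D(N)$ of the inverse arborescence problem. First, delete the edges entering $s$ and subdivide each edge of length at least 2 into edges of length 1. Next, replace each node outside $U+s$, including $t$ and the subdividing nodes, by $B$ copies, called its **twins**. Each edge is replaced by edges of the same length from all copies of its tail to all copies of its head. Denote the resulting digraph by $H'$ and the set of twins of $t$ by $T$.

The digraph of $D(N)$ contains $H'$, with the lengths as costs. Its root is $r_0:=s$. It has $B$ further nodes $u_1,\dots,u_B$ and the following further edges:

- the **handle edges** $r_0u_1,u_1u_2,\dots,u_{B-1}u_B$, of cost 1;
- the **leaf edges** $u_Bv$ for $v\in V(H')-s$, of cost 0;
- the **return edges** $\tau u_j$ for $\tau\in T$ and $1\le j\le B$, of cost 0.

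The handle edges and the leaf edges form $F_0$. The construction takes polynomial time, and $w_0$ is 0–1-valued.

For $x:V-r_0\to\mathbf R_+$, let $d'(x)$ be the minimum length of a dipath of $H'$ from $s$ to $T$, where each node $v\ne s$ of the dipath adds $x(v)$. If $x$ vanishes on all twins, then $d'(x)=d(x|_U)$. Indeed, dipaths of $H$ lift to $H'$, and dipaths of $H'$ project to walks of $H$.

**Lemma 3.1.** *In $D(N)$, the cost-function $w^x$ is feasible if and only if*

$$d'(x)\ge\sum_{j=1}^B(1-x(u_j))^+.\tag{3.2}$$

**Proof.** For each $v\neq r_0$, subtract $w^x(f_v)$ from the cost of every edge entering $v$. This changes the cost of all arborescences by the same amount. Now the edges of $F_0$ cost $0$, an edge $uv$ of $H'$ costs its length plus $x(v)$, and a return edge entering $u_j$ costs $x(u_j)-1$. Only return edges can be negative.

To see necessity, let $P$ be a dipath attaining $d'(x)$, ending in $\tau\in T$. Take the edges of $P$, the edges $\tau u_j$ with $x(u_j)<1$, and the edge $f_v$ for each remaining node $v\ne r_0$. These edges reach the nodes of $P$, then all nodes $u_j$, and then all other nodes. Hence they form an arborescence. Its cost is the left-hand side of (3.2) minus the right-hand side.

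To see sufficiency, we need only consider an arborescence $F$ that contains a return edge. Let $P$ be a dipath in $F$ from $r_0$ to $T$ with the fewest edges. Since return edges have their tails in $T$, the dipath $P$ contains none.

Suppose that $P$ meets some $u_j$. Then it starts with $r_0u_1$. For $i<B$, the only edge leaving $u_i$ is a handle edge, so $P$ contains the whole handle. This is impossible, because $F$ enters some $u_i$ by a return edge.

Therefore $P$ lies in $H'$ and costs at least $d'(x)$. The negative edges of $F$ have total cost at least $-\sum_j(1-x(u_j))^+$. By (3.2), the cost of $F$ is non-negative. ■

**Theorem 3.2.** *Let $\varphi$ be a concave penalty and $N$ a network.*

*(a) For each integer-valued delay $x$, the instance $D(N)$ has an integer-valued feasible $w$ with $\Phi(w)=\operatorname{val}(x)$.*

*(b) From each feasible $w$ of $D(N)$ one can compute in polynomial time a delay $x$ with $\operatorname{val}(x)\le\Phi(w)$.*

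**Proof.** (a) Extend $x$ by $1$ on $(B-d(x))^+$ of the nodes $u_j$, and by $0$ elsewhere. Then (3.2) holds, and $w^x$ has the required deviation.

(b) By Proposition 2.2, we may assume that $w=w^y$ for some $y\ge0$. Let $x:=y|_U$ and $Y:=\sum_j\varphi(y(u_j))$. By (1.1) and (3.2),

$$Y\ge\sum_j\min\{y(u_j),1\}=B-\sum_j(1-y(u_j))^+\ge B-d'(y).$$

For each node $v$ that was replaced by twins, let $m(v)$ be the least value of $y$ on its twins. Lifting a shortest dipath through these least delayed twins gives $d'(y)\le d(x)+\sum_v m(v)$. Since also $d(x)\ge 0$, we obtain

$$(B-d(x))^+\le\min\Big\{B,\;Y+\sum_v m(v)\Big\}\le Y+\sum_v\min\{B,m(v)\}.$$

By (1.1), the twins of $v$ contribute at least $B\min\{m(v),1\}\ge\min\{B,m(v)\}$ to $\Phi(w)$. Adding $\sum[\varphi(x(v)):v\in U]$ to both sides proves the claim. ■

**Remark 3.3.** Let $H$ be a dipath $s,v,t$ with zero lengths, and let $U=\{v\}$. Then $D(N)$ has an arborescence of cost $0$, so $\mu^*=B$, and the solution $w^*$ of Theorem 2.1 lowers all $B$ handle edges to $0$. By Lemma 3.1, it is also feasible to lower the single edge $u_Bv$ by $B$. The ratio of the two deviations is $B/\varphi(B)$, so the factor in Proposition 2.3 is exact for that algorithm.

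## 4. Hardness of exact minimization

### 4.1. Interval systems

An **interval system** on the positions $1,\dots,\nu$ is a list of constraints

$$\xi_i+\xi_{i+1}+\dots+\xi_j\le b,\tag{4.1}$$

where each $b$ is a non-negative integer written in unary. A **solution** is a non-negative real vector $\xi$ satisfying them.

Given also an integer $B\ge1$, we define the network of the system. Its nodes are $s=z_0,z_1,\dots,z_\nu=t$ and the members of $U=\{v_1,\dots,v_\nu\}$. For each $i$, it has the edges $z_{i-1}v_i$, $v_iz_i$ and $z_iz_{i-1}$, of length $0$. For each constraint (4.1), it has an edge $z_{i-1}z_j$ of length $b$. We identify delays with vectors indexed by the positions.

**Lemma 4.1.** *Every solution $\xi$ has $d(\xi)=\sum_i\xi_i$. From every delay $x$ one can compute a solution $\xi\le x$ with $\sum_i\xi_i=d(x)$, which is integer-valued if $x$ is.*

**Proof.** Let $\xi$ be a solution, and assign the number $\xi_1+\dots+\xi_i$ to both $z_i$ and $v_i$. Along each edge, this number grows by at most the length of the edge plus the delay at its head. Hence $d(\xi)\ge\sum_i\xi_i$. The dipath through all the nodes $v_i$ gives equality.

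For a delay $x$, let $\pi_i$ be the delayed distance from $s$ to $z_i$. Then $\pi_{i-1}\le\pi_i\le\pi_{i-1}+x_i$, and $\pi_j\le\pi_{i-1}+b$ for each constraint (4.1). So $\xi_i:=\pi_i-\pi_{i-1}$ is as required. ■

### 4.2. Non-linear concave penalties

Let $\varphi$ be non-linear. Fix an integer $R\ge2$ with $\varphi(R)<R$, and let $\kappa:=\varphi(R)+\varphi(2R)$. A **block** is a group of four consecutive positions whose entries $\xi_1,\dots,\xi_4\ge0$ are subject to

$$\xi_1\le R,\qquad\xi_4\le R,\qquad\xi_2+\xi_3\le2R,\qquad\xi_1+\xi_2+\xi_3+\xi_4\le3R.\tag{4.2}$$

The block is **perfect** if $\{\xi_1,\xi_4\}=\{0,R\}$ and $\{\xi_2,\xi_3\}=\{0,2R\}$.

**Claim 4.2.** *Every block satisfies $\sum_{i=1}^4\varphi(\xi_i)+3R-\sum_{i=1}^4\xi_i\ge\kappa$, with equality if and only if it is perfect.*

**Proof.** Let $\lambda_1:=\varphi(R)/R$ and $\lambda_2:=\varphi(2R)/(2R)$. Since $\varphi(2R)\le 2\varphi(R)<2R$, inequality (1.2) applies to both $R$ and $2R$. In particular, $\lambda_2<\lambda_1<1$. The expression in the claim is at least

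$$\begin{aligned}
&\lambda_1(\xi_1+\xi_4)+\lambda_2(\xi_2+\xi_3)+3R-\textstyle\sum_i\xi_i\\
&\qquad=3R-(1-\lambda_1)\textstyle\sum_i\xi_i-(\lambda_1-\lambda_2)(\xi_2+\xi_3)\\
&\qquad\ge3R-3R(1-\lambda_1)-2R(\lambda_1-\lambda_2)=\kappa.
\end{aligned}$$

By (1.2), the first estimate is tight exactly when $\xi_1,\xi_4\in\{0,R\}$ and $\xi_2,\xi_3\in\{0,2R\}$. The second is tight exactly when $\sum_i\xi_i=3R$ and $\xi_2+\xi_3=2R$. ■

**Theorem 4.3.** *For every non-linear concave penalty, the inverse arborescence problem is NP-hard, even for 0–1-valued $w_0$. More precisely, from a 3-CNF formula one can construct in polynomial time such an instance and an integer $M$ with the following properties.*

*(i) Every feasible $w$ has $\Phi(w)\ge M\kappa$.*

*(ii) If the formula is satisfiable, then some integer-valued feasible $w$ has $\Phi(w)=M\kappa$.*

*(iii) Any feasible $w$ with $\Phi(w)=M\kappa$ yields a satisfying assignment in polynomial time.*

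**Proof.** Write each clause with exactly three literals. Arrange blocks in a row as follows: first an **early** block for each variable, then a block for each clause, and then a **late** block for each variable. Let $M$ be the number of blocks and let $B:=3RM$. For the $k$-th block, define

$$\alpha_k:=\frac1R\sum_{i\le4k-3}\xi_i-3(k-1),\qquad\beta_k:=\frac1R\sum_{i\le4k-2}\xi_i-3(k-1).$$

If all blocks are perfect, then $R\alpha_k$ is the first entry of block $k$ and $R\beta_k$ is the sum of its first two entries. The four perfect states of a block then correspond to

$$(\alpha_k,\beta_k)\in\{(0,0),\ (1,1),\ (0,2),\ (1,3)\}.\tag{4.3}$$

We add three groups of constraints to (4.2). First, in each early or late block, the first two entries sum to at most $2R$, and so do the last two. This leaves the perfect states $(1,1)$ and $(0,2)$.

If the early block of variable $X$ is block $k$, write $[X]:=\alpha_k$ and $[\neg X]:=\beta_k-1$. Define $[X]'$ and $[\neg X]'$ in the same way from the late block. The second group is

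$$[L]'\le[L]\quad\text{for every literal }L.\tag{4.4}$$

The third group contains, for the block $k$ of each clause $L_1\vee L_2\vee L_3$, the constraints

$$[\neg L_1]'\le\alpha_k,\qquad[\neg L_2]'+1\le\beta_k,\qquad\beta_k\le2+[L_3].\tag{4.5}$$

Each inequality in (4.4) and (4.5) says that $\alpha_j$ or $\beta_j$ exceeds $\alpha_i$ or $\beta_i$ by at most $c$, where $i<j$ and $-1\le c\le2$. This is a constraint of the form (4.1) with $b=(3(j-i)+c)R>0$. We therefore have an interval system. Let $N$ be its network. The required instance is $D(N)$.

Let $w$ be feasible. Theorem 3.2(b) and Lemma 4.1 give a solution $\xi$ with

$$\Phi(w)\ge\sum_i\varphi(\xi_i)+3RM-\sum_i\xi_i.$$

Summing Claim 4.2 over the blocks proves (i).

If $\Phi(w)=M\kappa$, then every block of $\xi$ is perfect. Hence $\{[X],[\neg X]\}=\{[X]',[\neg X]'\}=\{0,1\}$ for each variable $X$. By (4.4), the early and the late blocks describe the same truth assignment. If it made all three literals of a clause false, then (4.5) would give $\alpha_k\ge1$ and $\beta_k=2$, contradicting (4.3). This proves (iii).

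Conversely, take a satisfying assignment. Put both blocks of a true variable in state $(1,1)$ and both blocks of a false variable in state $(0,2)$. In each clause choose a true literal. Put the block of the clause in state $(0,2)$, $(1,1)$ or $(1,3)$ according as the chosen literal is $L_1$, $L_2$ or $L_3$. All constraints hold. By Lemma 4.1, the resulting integer vector $\xi$ has $d(\xi)=B$, so its value is $M\kappa$. Now (ii) follows from Theorem 3.2(a). ■

The set $L$ in Theorem 2.1 is a short certificate for a lower bound on the deviation. In the instances above, the statement that every feasible $w$ has $\Phi(w)>M\kappa$ is equivalent to the unsatisfiability of the formula. This gives the following.

**Corollary 4.4.** *Let $\varphi$ be a non-linear concave penalty with rational values at the integers. Unless* NP = co-NP, *there is no system of polynomial-size, polynomially checkable certificates for the true statements of the form "every feasible $w$ has $\Phi(w)>\theta$", where $\theta$ is rational.* ■

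### 4.3. Non-convex penalties with bounds

In the **bounded integer problem**, the input also contains $g:A\to\mathbf Z_+$, and $w$ must be integer-valued with $|w(a)-w_0(a)|\le g(a)$ for all $a\in A$. Here concavity is not needed. A function $\varphi:\mathbf Z_+\to\mathbf R$ is **discrete convex** if $\varphi(h-1)+\varphi(h+1)\ge2\varphi(h)$ for all $h\ge1$.

**Theorem 4.5.** *If $\varphi:\mathbf Z_+\to\mathbf R$ is non-decreasing and not discrete convex, then the bounded integer problem is NP-hard, even for 0–1-valued $w_0$.*

**Proof.** Fix $h\ge1$ with $\varphi(h-1)+\varphi(h+1)<2\varphi(h)$. We reduce from the maximum stable set problem in a graph $G$ on the nodes $1,\dots,n$. Assign three consecutive positions to each node $i$, in the order of the nodes, and write their entries as $h-1+\eta_{i1}$, $h-1+\eta_{i2}$ and $h-1+\eta_{i3}$. Impose

$$\eta_{i1}\le1,\quad\eta_{i3}\le1,\quad\eta_{i1}+\eta_{i2}\le2,\quad\eta_{i2}+\eta_{i3}\le2,\quad\eta_{i1}+\eta_{i2}+\eta_{i3}\le2.$$

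For each edge $ij$ of $G$ with $i<j$, require that the $\eta$-values from $\eta_{i2}$ to $\eta_{j2}$, inclusive, sum to at most $2(j-i)+1$. This is an interval system. Let $N$ be its network with $B:=n(3h-1)$.

In $D(N)$, put $g:=h+1$ on the leaf edges entering $U$, and $g:=0$ elsewhere. Raising such a leaf edge is never feasible, since it can be exchanged for an edge of $H'$ of cost $0$. By Lemma 3.1, the admissible cost-functions thus correspond to the integer delays $x\le h+1$ with $d(x)\ge B$. By Lemma 4.1 and the monotonicity of $\varphi$, we may pass from $x$ to an integer solution with sum at least $B$ without increasing the deviation.

In such a solution, the three $\eta$-values of each node sum to exactly 2. The constraints then force them to be non-negative, so they form one of the triples

$$(0,2,0),\quad(1,0,1),\quad(1,1,0),\quad(0,1,1).$$

The first costs $2\varphi(h-1)+\varphi(h+1)$. Each of the others costs $\varphi(h-1)+2\varphi(h)$, which is strictly more. The constraint of an edge $ij$ becomes $\eta_{i1}+\eta_{j3}\ge1$, so the nodes with triple $(0,2,0)$ form a stable set. Every stable set arises in this way, by giving $(1,0,1)$ to all other nodes. Hence an optimal cost-function yields a maximum stable set. ■

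## 5. Hardness of approximation

### 5.1. Reducing the depth of an acyclic digraph

We return to concave penalties, without bounds. The **depth** of an acyclic digraph is the largest number of nodes on a dipath.

**Lemma 5.1.** *Let $G$ be an acyclic digraph with $n$ nodes, and let $k\le n$ and $R$ be positive integers. In time polynomial in $n$ and $R$ one can construct an instance with 0–1 costs that has the following properties.*

*(a) If $G-S$ has depth at most $k$, then some integer-valued feasible $w$ has $\Phi(w)=|S|\,\varphi((k+1)R)$.*

*(b) From any feasible $w$ one can compute in polynomial time a set $S_w\subseteq V(G)$ with $|S_w|\le\Phi(w)/\varphi(R/2)$. If $\Phi(w)\le R$, then $G-S_w$ has depth at most $2k+1$.*

**Proof.** Number the nodes of $G$ by $1,\dots,n$ in a topological order. Add nodes $s=0$ and $t=n+1$, and edges $sv$ and $vt$ for all $v\in V(G)$. An edge $uv$ gets length $(v-u-1)R$ if $v\ne t$, and $(v-u)R$ if $v=t$. Let $U:=V(G)$ and $B:=(n+1-k)R$. In this network $N$,

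$$B-d(x)=\max_P\sum[R-x(v):v\in V(P)]-kR,\tag{5.1}$$

where $P$ runs over the dipaths of $G$. We show that $D(N)$ has the two properties.

(a) Let $x:=(k+1)R$ on $S$ and $x:=0$ elsewhere. A dipath with $j$ nodes in $S$ has at most $(j+1)k$ other nodes. Its sum in (5.1) is therefore at most $(j+1)kR-jkR=kR$. Hence $d(x)\ge B$, and Theorem 3.2(a) applies.

(b) Take $x$ from Theorem 3.2(b), and let $S_w:=\{v:x(v)\ge R/2\}$. The bound on $|S_w|$ follows from (3.1). If $\Phi(w)\le R$, then $B-d(x)\le R$. By (5.1), a dipath of $G-S_w$ with $j$ nodes then satisfies $jR/2<(k+1)R$, so $j\le2k+1$. ■

### 5.2. Penalties of order $\delta^p$

We use the following consequence of Svensson's hardness theorem for vertex deletion in acyclic digraphs.

**Theorem 5.2** (Svensson [12]). *Assume the Unique Games Conjecture. For every integer $k\ge2$, it is NP-hard to distinguish between the following two cases for an acyclic digraph $G$ with $n$ nodes.*

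*(Yes) There is a set $S$ of at most $2n/k$ nodes such that $G-S$ has depth at most $k$.*

*(No) For every set $S$ of at most $n/2$ nodes, $G-S$ has depth greater than $2k+1$.* ■

In the form proved in [12], the first case has $k$ disjoint sets of at least $(1-\varepsilon)n/k$ nodes each, any $k-1$ of which induce no dipath of length $k$. In the second case, any $\varepsilon n$ nodes induce a subgraph with a dipath of length $n^{1-\varepsilon}$. The statement above follows by taking $\varepsilon=1/k$ and $n$ large.

**Theorem 5.3.** *Let $\varphi$ be a concave penalty with $\varphi(\delta)\le C\delta^p$ for all $\delta\ge1$, where $C$ and $0\le p<1$ are constants. If the Unique Games Conjecture holds and* P ≠ NP, *then the inverse arborescence problem has no $\gamma$-approximation for any constant $\gamma$, even for 0–1-valued $w_0$.*

**Proof.** Suppose that a $\gamma$-approximation exists. We may take $C$ and $p$ rational. Let $q:=(1+p)/2$. Since $q<1$, we can fix $k\ge 2$ such that $K:=k+1$ satisfies $8\gamma K^q\le k$.

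Let $G$ be an instance of Theorem 5.2 with $n\ge k$ nodes. Let $J$ be the least positive integer with $K^{J(1-p)}\ge Cn$, and let $c:=1+\lceil2/(1-p)\rceil$. Call the numbers $K^j$ with $J\le j<cJ$ **scales**. They are polynomially bounded in $n$, and each scale $R$ satisfies $n\varphi(R)\le CnR^p\le R$.

We claim that some scale $R$ satisfies

$$\varphi(KR)\le K^q\varphi(R).\tag{5.2}$$

Otherwise $\varphi(K^{cJ})>K^{q(c-1)J}$, because $\varphi(K^J)\ge1$. On the other hand, $C\le K^{J(1-p)}$ gives

$$\varphi(K^{cJ})\le CK^{pcJ}\le K^{(1+p(c-1))J}.$$

These two bounds contradict $(q-p)(c-1)\ge1$.

For each scale $R$, run the approximation algorithm on the instance of Lemma 5.1 and compute $S_w$ from its output $w$. Accept $G$ if, for some scale, $|S_w|\le n/2$ and $G-S_w$ has depth at most $2k+1$. This takes polynomial time, and a No-instance is never accepted.

For a Yes-instance and a scale satisfying (5.2), Lemma 5.1(a) gives

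$$\Phi(w)\le\gamma\,\frac{2n}{k}\,K^q\varphi(R)\le\frac{n\varphi(R)}4\le R.$$

Since $\varphi(R/2)\ge\varphi(R)/2$, Lemma 5.1(b) shows that $G$ is accepted. By Theorem 5.2, this implies P = NP. ■

### 5.3. Bounded penalties

A **feedback vertex set** of a digraph is a node-set meeting every directed cycle.

**Theorem 5.4.** *Let $\varphi$ be a concave penalty with $\varphi\le C$, and let $\gamma\ge 1$ and $\varepsilon>0$ be constants. A $\gamma$-approximation for the inverse arborescence problem with 0–1-valued $w_0$ yields a polynomial algorithm that approximates the minimum feedback vertex set of a digraph within the factor $(1+\varepsilon)C\gamma$. For the Hamming distance, the factor is $(1+\varepsilon)\gamma$.*

**Proof.** Let $G_0$ be a digraph with $n$ nodes whose smallest feedback vertex set has $f$ elements. Put $Q:=\lceil1+1/\varepsilon\rceil\,n(2n+1)$. Define an acyclic digraph $G$ on $V(G_0)\times\{1,\dots,Q\}$, with an edge from $(u,i)$ to $(v,j)$ whenever $uv$ is an edge of $G_0$ and $i<j$.

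Dipaths of $G$ project to walks of $G_0$. Hence deleting all $Qf$ copies of the nodes of a smallest feedback vertex set leaves depth at most $n$. Apply Lemma 5.1 with $k:=n$ and $R:=\lceil C\gamma\rceil Qn$. The approximation algorithm returns a $w$ with $\Phi(w)\le C\gamma Qf\le R$. Since $\varphi(R/2)\ge1$, we obtain a set $S$ with $|S|\le C\gamma Qf$ such that $G-S$ has depth at most $2n+1$.

Let $h_i(v)$ be the largest number of nodes on a dipath of $G-S$ that ends in some $(v,j)$ with $j\le i$. Put $h_i(v):=0$ if there is no such dipath. These integers lie between $0$ and $2n+1$ and are non-decreasing in $i$. So $h_i\ne h_{i-1}$ holds for at most $n(2n+1)$ indices $i\in\{1,\dots,Q\}$, and at least $Q/(1+\varepsilon)$ indices satisfy $h_i=h_{i-1}$.

Take such an index, and let $S_i:=\{v:(v,i)\in S\}$. Each edge $uv$ of $G_0$ with $v\notin S_i$ satisfies

$$h_i(v)\ge h_{i-1}(u)+1=h_i(u)+1.$$

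Thus $G_0-S_i$ is acyclic. The smallest of these sets $S_i$ has at most $(1+\varepsilon)|S|/Q\le(1+\varepsilon)C\gamma f$ elements. ■

A recent preprint [11] states that the directed feedback vertex set problem is NP-hard to approximate within every constant factor. Granted that result, Theorem 5.4 removes the Unique Games Conjecture from Theorem 5.3 for bounded penalties, including the Hamming distance.

**Remark 5.5.** As in [4], the revised costs were allowed to be negative. If one requires $w\ge0$, it suffices to add the same polynomially bounded integer to all input costs, large enough to keep the solutions constructed above non-negative. All the hardness results remain valid, with two consecutive integers in place of the costs 0 and 1.

**Remark 5.6.** Two questions remain open. First, when $\sigma>0$ we have NP-hardness and the constant factor of Proposition 2.3, but we do not know whether an approximation scheme exists. The approximability of penalties growing like $\delta/\log\delta$ is also undecided. Second, for penalties that are neither convex nor concave, our hardness proof uses the bounds $g$, and we do not know whether they can always be dropped.
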